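# When the φ Curve Crosses Itself: Weak Neurons and the Shape of Generalization under Norm-based Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plotting the test risk of a random features model against the norm of its weights folds double descent into two branches. On image data, the over-parameterized branch can leave the interpolation peak above the under-parameterized one and later cross below it, drawing the letter φ. Existing theory predicts the opposite order at the peak. We determine when the crossing occurs. For ridgeless nonlinear random features, the gap between the branches converges to $2L(\Gamma-2)$, where $L>0$ and the explicit index $\Gamma$ measures how unequal the neurons are. If the infinite-width model beats the under-parameterized models of the same norm, the curve is a φ for $\Gamma>2$ and is not for $\Gamma<2$. For ReLU, translating spherical inputs by a vector of length $s$ is enough to produce the φ. For $s>1$ the linear risk–norm law itself fails: the risk grows like the power $1/s^2$ of the squared norm. For randomly scaled Gaussian features with a general kernel and deterministic data, the criterion is that the fitted weights have kurtosis above $6$.

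## 1 Introduction

The shape of a learning curve depends on what is placed on the horizontal axis. Against the number of parameters $p$, the test risk shows double descent, with a peak at the sample size $n$ [3]. Statistical learning theory suggests using the size of the weights instead [4]. The norm also peaks at $p=n$, so the resulting curve has an under-parameterized and an over-parameterized branch.

In the experiment of [2, Fig. 8.12] these branches cross. Near the peak, the wider model is *worse* than the narrower model of the same norm. Far from the peak it is better. Wang, Chen, Rosasco and Liu [1] called this the φ curve and developed a theory of risk against norm for random features models (RFMs). They showed that the ridgeless over-parameterized branch is a straight line. In the cases they computed, this line lies *below* the other branch near the peak.

Their theory therefore does not produce the crossing, as they point out. They observe it on FashionMNIST but not on centered Gaussian inputs, and ask what separates the two cases [1, App. G.1]. This is the question we address.

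> *What makes the risk–norm curve cross itself, and when does its linear law hold?*

### 1.1 Contributions and findings

We consider neurons of unequal strength. They arise as soon as the inputs have a mean or the network has biases. Table 1 summarizes the outcome for ReLU.

**Table 1.** ReLU features with input mean of length $s$ (Theorem 4.4). The gap is the over-parameterized risk minus the under-parameterized risk at equal squared norm $\mathsf N\to\infty$.

| Input mean | Gap | Over-parameterized risk |
|---|---|---|
| $s$ small | negative limit | $\kappa\mathsf N+O(1)$ |
| $s^2$ slightly below $1/2$ | positive limit | $\kappa\mathsf N+O(1)$ |
| $1/2\le s^2<1$ | tends to $+\infty$ | $\kappa\mathsf N+\mathsf N^{2-1/s^2+o(1)}$ |
| $s^2\ge1$ | under-parameterized norm is infinite | $\mathsf N^{1/s^2+o(1)}$ |

- **One index decides the shape.** The gap tends to $2L(\Gamma-2)$ (Theorem 4.2). We prove that the branches intersect when $\Gamma>2$, under an endpoint condition that we verify in two families of problems (Theorem 4.3).
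- **The kernel does not decide it.** The deterministic equivalents of [1] give a negative gap for every spectrum and target (Proposition 4.1). Two RFMs with the same kernel and data can have gaps of opposite signs.
- **The interpolation peak has a non-universal exponent.** For ReLU with $s\ge1$, the squared norm diverges like $(p/n-1)^{-s^2+o(1)}$, while the risk keeps the exponent $1$.
- **The criterion can be read from the weights.** For randomly scaled Gaussian features, $3\Gamma$ is the kurtosis of the fitted weights (Theorem 4.5). This result needs no model for the distribution of the data.

All statements on the shape concern the estimator with $\lambda=0$ exactly. We let $n\to\infty$ first and then vary $p/n$.

**Notations:** Following [1], calligraphic letters are random and sans-serif letters are their limits. Subscripts $-$ and $+$ mark the under- and over-parameterized branches. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and "w.h.p." for "with probability tending to one".

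### 1.2 Related work

**Risk and norm of RFMs:** Exact asymptotics are known for spherical data without biases [5, 6], under concentration of the eigenfunctions [1, 7], and for deterministic data of bounded operator norm [8, 9]. In these settings all neurons have asymptotically the same leverage. Kim [15] describes the peak for convex losses through a stability eigenvalue.

**Heterogeneous models:** The closest work is by Adlam, Levinson and Pennington [10]. They view a random bias as a random activation, derive the resolvent equations that we rewrite as (2), and compute the ridge test error for a linear teacher. The spectrum with biases is also studied in [11]. Heterogeneous samples and the extra peaks they cause are studied in [12–14]. El Karoui [17] showed that random scaling changes limiting spectra. To our knowledge, neither a criterion for the crossing nor the exponents of Table 1 were known.

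**Techniques:** We use the leave-one-out resolvent method [18], the small-ball method [19], the negative second moment identity [20], and conditioning for Gaussian process features [16].

## 2 Preliminaries

We study the RFM
$$f(x;a)=\frac1{\sqrt p}\sum_{j=1}^p a_j\,h_{\tau_j}(\langle w_j,x\rangle).$$
The weights $w_j\sim\mathcal N(0,I_d)$ are the rows of $W$, and the i.i.d. types $\tau_j$ select the activations. Weights, types and data are independent.

Let $X\in\mathbb R^{n\times d}$ hold the training inputs, and put $Z_{ij}=p^{-1/2}h_{\tau_j}(\langle w_j,x_i\rangle)$. The estimator $\hat a_\lambda$ minimizes $|y-Za|^2+\lambda|a|^2$, and $\hat a_0=Z^+y$. For a fresh sample $(x_0,y_0)$, the risk and the norm are
$$\mathcal R_\lambda=\mathbb E\big[(y_0-f(x_0;\hat a_\lambda))^2\,\big|\,X,W,\tau\big],\qquad \mathcal N_\lambda=\tfrac1n\,\mathbb E\big[|\hat a_\lambda|^2\,\big|\,X,W,\tau\big].$$
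Throughout, $p/n\to\gamma\in(0,\infty)$.

**Assumption 1 (Data).**

1. We have $d\ge n/C$. The inputs are i.i.d. centered unit vectors whose law satisfies a log-Sobolev inequality with constant $C/d$. The spectral distribution of $XX^\top$ converges weakly in probability to a law $\nu$.
2. The labels are $y_i=f_*(x_i)+\varepsilon_i$, with independent centered noise of variance $\sigma_\varepsilon^2$. The target is an independent random function with $\mathbb E f_*(x)f_*(x')=\sum_{\ell\ge1}\rho_\ell\langle x,x'\rangle^\ell$ and $\rho_\ell\ge0$. We set $\rho=\rho_1$ and $\sigma^2=\sigma_\varepsilon^2+\sum_{\ell\ge2}\rho_\ell$, and assume $0<\rho+\sigma^2<\infty$.

This covers uniform inputs on the sphere with a linear or $\tanh$ teacher whose weight vector is Gaussian.

**Assumption 2 (Neurons).** Each $h_\tau$ is $1$-Lipschitz and not affine, and $\mathbb E h_\tau(0)^2<\infty$. Let $\mu_\ell(\tau)$ be its coefficients in the orthonormal Hermite basis, and put
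$$\alpha=\mu_1(\tau)^2,\qquad \beta=\sum_{\ell\ge2}\mu_\ell(\tau)^2 .$$
We assume $\mathbb E\alpha>0$. The other conditions imply $\beta>0$ and $\alpha+\beta\le1$.

**Example (non-centered inputs).** Feed $(s,x)\in\mathbb R^{d+1}$, whose mean has length $s$, to an ordinary RFM with activation $h$ and standard Gaussian weights. The result is our model with $h_b(u)=h(u+b)$ and $b\sim\mathcal N(0,s^2)$.

The law $\nu$ has compact support and mean one. For $k>0$ define
$$r(k)=\Big(\int\frac{\nu(dt)}{t+k}\Big)^{-1}-k,\qquad D(k)=\frac{r}{r+k}=\int\frac{t\,\nu(dt)}{t+k},\qquad v=\beta+r\alpha .\tag{1}$$
Jensen's inequality gives $0<r\le1$ and $r'\ge0$, and clearly $D'<0$. We call the random variable $v$ the *strength* of a neuron.

The self-consistent equations for $k>0$ and $c\ge0$ are
$$\gamma\,\mathbb E\frac{r\alpha}{c+v}=D(k),\qquad e:=1-\gamma\,\mathbb E\frac{v}{c+v}\ge0,\qquad c\,e=\gamma\lambda .\tag{2}$$
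The first equation determines $k$ from $(c,\gamma)$. Let $r_c$ and $r_\gamma$ be the partial derivatives of $r(k(c,\gamma))$, given explicitly in (6). Set
$$L=\sigma^2+\rho r,\qquad J=\partial_c\,\mathbb E\frac{c}{c+v}=\mathbb E\frac{v-c\,r_c\,\alpha}{(c+v)^2}.$$

## 3 Deterministic equivalents under heterogeneous neurons

Below the threshold, the ridgeless norm is sensitive to the weakest neurons. There we need the condition
$$\mathbb E\,\beta^{-1-\epsilon}<\infty\quad\text{for some }\epsilon>0.\tag{M}$$
The next theorem is proved in Appendix B.

**Theorem 3.1 (Risk and norm).** *Under Assumptions 1 and 2, the system (2) has a unique solution for every $\lambda\ge0$.*

*(a) Suppose that $\lambda>0$, or that $\lambda=0$ and $\gamma>1$, or that $\lambda=0$, $\gamma<1$ and (M) holds. Then, in probability,*
$$\mathcal R_\lambda\to\frac{L-\rho\,c\,r_c}{e+\gamma cJ},\qquad \mathcal N_\lambda\to\gamma\,\frac{\rho\,r_c\,e+\gamma LJ}{e+\gamma cJ}.\tag{3}$$

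*(b) If $\gamma<1$, $\mathbb E[1/(\alpha+\beta)]=\infty$ and $\mathbb E[\alpha/(\alpha+\beta)^2]<\infty$, then $\mathcal N_0\to\infty$ in probability.*

At $\lambda=0$ we have $c=0$ for $\gamma\le1$ and $e=0$ for $\gamma\ge1$. The two branches are therefore
$$\begin{aligned}\mathsf R_-&=\frac{L}{1-\gamma},&\qquad \mathsf N_-&=\gamma\rho\,r_c+\frac{\gamma^2L}{1-\gamma}\,\mathbb E\frac1v,\\ \mathsf R_+&=\frac{L-\rho\,c\,r_c}{\gamma cJ},& \mathsf N_+&=\frac{\gamma L}{c}.\end{aligned}\tag{4}$$

**Remark:** For $\lambda>0$ the theorem is close to [10]. The additional work is at $\lambda=0$, where the strengths are not bounded below. For ReLU with $0<s<1$, some neurons are active on only $n^{1-s^2+o(1)}$ samples.

## 4 Characterization of the φ curve

Call the ridgeless curve **φ-shaped** if the two branches intersect and the over-parameterized one lies above the other at all large norms. Section 4.1 gives the criterion, Section 4.2 applies it to ReLU, and Section 4.3 treats general kernels.

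### 4.1 A criterion for the crossing

We first show that no choice of spectrum or target produces the φ within the existing theory. The proofs for Sections 4.1 and 4.2 are in Appendix C.

**Proposition 4.1 (Homogeneous neurons).** *Consider the ridgeless deterministic equivalents $(\mathsf N,\mathsf R)$ of [1], with spectrum $\Lambda$, target $\theta_*$, noise variance $\sigma^2$ and real $p$. Let $\operatorname{Tr}\Lambda(\Lambda+\lambda_n)^{-1}=n$. Then*
$$\lim_{p\downarrow n}(\mathsf R-\lambda_n\mathsf N)-\lim_{p\uparrow n}(\mathsf R-\lambda_n\mathsf N)=-2\big(\sigma^2+\lambda_n\langle\theta_*,(\Lambda+\lambda_n)^{-1}\theta_*\rangle\big).$$

The negative sign was found in [1] for isotropic spectra and, approximately, for power laws.

We return to our model and assume (M). Evaluate all quantities at the threshold $(c,\gamma)=(0,1)$, and put
$$\kappa=\frac1{\mathbb E[1/v]},\qquad \pi=\frac\kappa v,\qquad \omega=\frac{r\alpha}{v},\qquad \chi=\frac{r'}{r'\,\mathbb E[\omega(1-\omega)]-rD'} .$$
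Here $\pi$ is the inverse strength, normalized to have mean one, and $\omega$ is the linear share of the strength. We define the **φ-index**
$$\boxed{\ \Gamma=\mathbb E[\pi^2]+\chi\,\mathbb E[\omega\pi]\operatorname{Cov}(\omega,\pi).\ }\tag{5}$$
The first term may be infinite. The second is at most $\chi$ in absolute value.

**Theorem 4.2 (The gap between the branches).** *Suppose Assumptions 1 and 2 and (M) hold. Let $\gamma_-<1<\gamma_+$ vary so that $\mathsf N_-(\gamma_-)=\mathsf N_+(\gamma_+)=\mathsf N\to\infty$. Then $\mathsf R_\pm/\mathsf N\to\kappa$, and*
$$\mathsf R_+(\gamma_+)-\mathsf R_-(\gamma_-)\longrightarrow2L\,(\Gamma-2).$$

Identical neurons have $\Gamma=1$. If $h_\tau=\tau h$ with $0<\tau\le1$, then $\omega$ is constant and $\Gamma=\mathbb E\tau^{-4}/(\mathbb E\tau^{-2})^2$. For example, shrinking a quarter of the neurons by a factor of three gives $\Gamma=7/3$ and reverses the order of the branches.

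The mechanism is an asymmetry between the regimes. Below the threshold, the predictor is unchanged when a neuron is rescaled, so weak neurons receive large weights. Above it, the minimum-norm rule uses its first spare degrees of freedom to unload those neurons. The norm then falls faster than the risk.

**Remark:** The constant $2$ refers to the normalization of [1]. If $p^{-1/2}$ is absorbed into the weights, the norm becomes $\mathsf N/\gamma$. Since $\kappa\mathsf N_\pm|1-1/\gamma|\to L$, the gap then tends to $2L(\Gamma-1)$.

A crossing also requires the second descent to end low enough.

**Theorem 4.3 (The φ curve).** *In the setting of Theorem 4.2, $(\mathsf N_+,\mathsf R_+)$ has a limit $(\mathsf N_\infty,\mathsf R_\infty)$ as $\gamma\to\infty$. Suppose that*
$$\mathsf R_\infty<\mathsf R_-(\gamma)\quad\text{whenever}\quad\mathsf N_-(\gamma)=\mathsf N_\infty.\tag{E}$$
*Then the curve is φ-shaped if $\Gamma>2$, and is not φ-shaped if $\Gamma<2$. Condition (E) holds in each of the following cases.*

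1. *$\sigma^2\,\mathbb E\alpha=\rho\,\mathbb E\beta$. This includes noiseless labels from a fresh centered neuron, $f_*(x)=h_\tau(\langle w,x\rangle)-\mu_0(\tau)$.*
2. *$\sigma^2>0$ and $d/n\le\delta_0$, where $\delta_0>0$ depends only on $\rho$, $\sigma^2$ and the law of $h_\tau$.*

### 4.2 Phase diagram for non-centered inputs

**Theorem 4.4 (ReLU).** *Suppose Assumption 1 holds, and let $h_b(u)=\max(u+b,0)$ with $b\sim\mathcal N(0,s^2)$. Condition (M) holds exactly when $s<1$. There are $0<s_0\le s_1<1/\sqrt2$, depending only on $\nu$, with the following properties.*

*(a) If $s<s_0$, then $\Gamma<2$.*

*(b) If $s_1<s<1/\sqrt2$, then $2<\Gamma<\infty$.*

*(c) If $1/\sqrt2\le s<1$, then $\Gamma=\infty$, and the gap at norm $\mathsf N$ is $\mathsf N^{2-1/s^2+o(1)}$.*

*(d) If $s\ge1$, then $\mathcal N_0\to\infty$ in probability for every $\gamma<1$. As $\gamma\downarrow1$,*
$$\mathsf N_+=(\gamma-1)^{-s^2+o(1)},\qquad \mathsf R_+=(\gamma-1)^{-1+o(1)}=\mathsf N_+^{1/s^2+o(1)}.$$

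*In particular, for $s_1<s<1$ the curve is φ-shaped in both cases of Theorem 4.3. For the activation $\tanh$, (M) always holds and $\Gamma\to\infty$ as $s\to\infty$.*

**Remark:** In [1] the crossing is attributed to non-Gaussian inputs. Theorem 4.4 shows that a translation of the sphere already causes it. Part (d) also limits the $\ell_2$ norm as a capacity measure: its relation to the risk is not linear in general, even to leading order.

### 4.3 A kurtosis law for general kernels

We now replace Assumptions 1 and 2. For each $n$, fix a training set, a test distribution, and a kernel $K(\cdot,\cdot)$ with invertible Gram matrix $K$. The neurons are $t_jg_j(x)$, where the $g_j$ are independent centered Gaussian processes with this kernel. The scales $t_j\in(0,1]$ are i.i.d. and independent of the $g_j$, with $\mathbb Et^{-2}<\infty$.

Let $K_x=(K(x,x_i))_{i\le n}$. The kernel interpolant of $u\in\mathbb R^n$ is $f_u(x)=K_x^\top K^{-1}u$, and we write $R(u)$ for its test risk. In this subsection,
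$$\mathcal N_0=|\hat a_0|^2/n,\qquad \mathcal R_0=\mathbb E\big[(y_0-f(x_0;\hat a_0))^2\mid Z,t\big].$$

**Assumption 3 (Conditioning).** The kernel is scaled so that $\mathbb E_x[K(x,x)-K_x^\top K^{-1}K_x]=1$. We have $K\succeq I/C$, at least half of the eigenvalues of $K$ are at most $C$, and $\mathbb E_xf_u(x)^2\le C|u|^2/n$ for all $u$. Finally, $y^\top K^{-1}y/n\to L\in(0,\infty)$ and $R(y)\to R_K<\infty$.

The samples need not be independent, the labels need not follow a model, and the large eigenvalues of $K$ are unrestricted. The proof of the next result is in Appendix D.

**Theorem 4.5 (Kurtosis law).** *Under Assumption 3, put $\kappa=1/\mathbb Et^{-2}$ and $\Gamma=\kappa^2\,\mathbb Et^{-4}$.*

*(a) There is $C'$ such that for each $\gamma\in(3/4,1)$, w.h.p.,*
$$\big|\mathcal R_0-\kappa\mathcal N_0-(R_K+L)\big|+\big|(1-\gamma)\kappa\mathcal N_0-L\big|\le C'\sqrt{1-\gamma}.$$

*(b) For $\gamma>1$, $(\mathcal N_0,\mathcal R_0)$ converges in probability to a limit $(\mathsf N_+,\mathsf R_+)$. As $\gamma\downarrow1$, we have $\mathsf N_+\to\infty$ and $\mathsf R_+-\kappa\mathsf N_+\to R_K+(2\Gamma-3)L$.*

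*(c) For every $\gamma<1$, the kurtosis $p\sum_j\hat a_{0,j}^4/|\hat a_0|^4$ converges in probability to $3\Gamma$.*

The gap is again $2L(\Gamma-2)$. It is positive exactly when the under-parameterized weights have kurtosis above $6$, the value for the Laplace distribution. The kernel of the features is $\mathbb E[t^2]K$, so it does not determine the sign.

## 5 Conclusion and future work

In the models studied here, the φ curve is caused by weak neurons, and the index (5) decides when it appears. When weak neurons are common enough, they also change the exponent of the interpolation peak.

Images with pixels mapped to $[-1,1]$ have a large mean, so this explanation is consistent with the experiments of [1]. It predicts that centering the images should weaken the crossing. We have not run that experiment, and we do not claim that images satisfy Assumption 1.

We leave open the boundary case $\Gamma=2$, the number of crossings, and whether one can take $s_0=s_1$. It would also be interesting to find the index for clustered inputs and for trained first layers.

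## A Background and self-consistent equations

### A.1 Standard tools

We use the following facts [18, 21, 22].

- **(T1)** A log-Sobolev inequality with constant $C_0$ passes to product measures. Up to absolute factors, it implies $\operatorname{Var}F\le C_0\mathbb E|\nabla F|^2$, and sub-Gaussian concentration with variance proxy $C_0$ for $1$-Lipschitz $F$. The standard Gaussian law has $C_0=1$.
- **(T2)** An $m\times m'$ matrix with independent centered rows of sub-Gaussian norm at most $1$ has norm at most $C(\sqrt m+\sqrt{m'}+u)$ with probability at least $1-2e^{-u^2}$. If it is standard Gaussian and $m\ge m'$, its least singular value is at least $\sqrt m-\sqrt{m'}-u$ with probability at least $1-2e^{-u^2/2}$.
- **(T3)** Over a class of sets of VC dimension $m'$, empirical frequencies from $m$ i.i.d. points are uniformly within $C\sqrt{m'/m}+u$ of the probabilities, with probability at least $1-e^{-2mu^2}$.
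- **(T4)** Let $\Xi\in\mathbb R^{n\times p}$ be standard Gaussian, and let $v_j>0$ be bounded, i.i.d. and independent of $\Xi$. For $\lambda>0$, we have $\frac1n\operatorname{Tr}(\Xi\operatorname{diag}(v)\Xi^\top/p+\lambda)^{-1}\to\gamma/c$ in probability, where $\gamma\lambda/c+\gamma\mathbb E[v/(c+v)]=1$.

### A.2 The self-consistent equations

Let $\Psi(k,c,\gamma)=\gamma\mathbb E[r\alpha/(c+v)]-D(k)$.

**Lemma A.1.**

*(i) For fixed $\gamma$, the values $c\ge0$ for which $\Psi(\cdot,c,\gamma)$ has a zero form a half-line. The zero is unique and continuous in $(c,\gamma)$. It is $C^1$ for $c>0$, and up to $c=0$ if $\mathbb E[\alpha/(\alpha+\beta)^2]<\infty$. Moreover,*
$$\Psi_k=\gamma r'\,\mathbb E\frac{\alpha(c+\beta)}{(c+v)^2}-D'>0,\qquad r_c=\frac{\gamma r'}{\Psi_k}\,\mathbb E\frac{r\alpha}{(c+v)^2},\qquad r_\gamma=-\frac{r'}{\Psi_k}\,\mathbb E\frac{r\alpha}{c+v}.\tag{6}$$

*(ii) We have $J>0$ for $c>0$. The system (2) has at most one solution, and its $c$ increases with $\lambda$.*

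*(iii) If $c$, $\gamma$ and $1/\gamma$ are bounded, the zeros with $e\ge0$ lie in a compact subset of $(0,\infty)$.*

*Proof.* (i) The function $\Psi$ is continuous, strictly increasing in $k$, and decreasing in $c$. It is positive for large $k$, and negative at $k=1$ for large $c$. This gives the first two claims.

The integrand in $\Psi_k$ is at most $1/(4r)$, and that in $\Psi_c$ is at most $\alpha/(r(\alpha+\beta)^2)$. Dominated convergence and the implicit function theorem give the rest.

(ii) By (6),
$$0\le r_c\le\frac{\mathbb E[r\alpha/(c+v)^2]}{\mathbb E[\alpha(c+\beta)/(c+v)^2]}.\tag{7}$$
Thus $cr_c\le r$ and $J\ge\mathbb E[\beta/(c+v)^2]>0$. Since $\partial_ce=\gamma J$, the product $ce$ is strictly increasing in $c$ where $e\ge0$.

(iii) For large $k$, $\Psi$ is positive uniformly in such $(c,\gamma)$. Suppose next that $k\to0$ along zeros. If $r(k)\to0$, the first term of $\Psi$ tends to zero while $D(k)$ increases, which is impossible. Otherwise $1-D=k/(r+k)\to0$. This contradicts
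$$1-D=e+\gamma\,\mathbb E\frac{\beta}{c+v}\ge\frac{\gamma\,\mathbb E\beta}{c+1}.\qquad\square$$

Existence for $\lambda>0$ is shown in Appendix B.1. By Lemma A.1, these solutions converge as $\lambda\downarrow0$ to the solution for $\lambda=0$. If that solution has $c=0$, then $e=1-\gamma$ and so $\gamma\le1$. If it has $c>0$, then $e=0$ and so $\gamma>1$.

## B Proofs on deterministic equivalents

Let $Q=XX^\top$ and $\Delta^2=\sum_{i\ne l}Q_{il}^4$. By (T1) and (T2), $\|X\|\le C$ w.h.p., all moments of $\|X\|$ are bounded, and $\mathbb EQ_{12}^{2m}=O(d^{-m})$. Hence
$$\mathbb E\Delta^2=O(1),\qquad \mathbb E\sum_{i\neq l}Q_{il}^6\to0.$$
The labels have second moment
$$S:=\mathbb E[yy^\top\mid X]=\rho Q+\sigma^2I+S',\qquad\|S'\|_F\le\sigma^2\Delta .$$

Write column $j$ of $Z$ as $\zeta_j=(\mu_0(\tau_j)\mathbf 1+z_j)/\sqrt p$. Given $X$ and $\tau$, the $z_j$ are independent, centered, $\|X\|$-Lipschitz functions of the $w_j$. Their covariances are $\Sigma_j=\sum_{\ell\ge1}\mu_\ell(\tau_j)^2Q^{\circ\ell}$, where $\circ$ denotes entrywise powers. By (T1), for every fixed matrix $M$,
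$$\|\Sigma_j-\alpha_jQ-\beta_jI\|_F\le\Delta,\qquad\|\Sigma_j\|\le\|X\|^2,\qquad\operatorname{Var}(z_j^\top Mz_j)\le4n\|X\|^2\|M\|^2.\tag{8}$$

### B.1 The norm for $\lambda>0$

Let $G=(ZZ^\top+\lambda)^{-1}$ and $\tilde G=(\lambda+p^{-1}\sum_jz_jz_j^\top)^{-1}$. Let $\tilde G_j$ be $\tilde G$ with $z_j$ removed. These resolvents have norm at most $1/\lambda$ and differ by matrices of bounded rank. Their normalized traces against bounded matrices therefore differ by $O(1/n)$.

Condition on $\tau$ and on $X$, with $\|X\|\le C$ and $\Delta\le n^{1/4}$. For $i=0,1$, let $g_i$ be the conditional mean of $\frac1n\operatorname{Tr}Q^i\tilde G$. By the Efron–Stein inequality, the conditional variance is $O(1/n)$. Define
$$q_j=\frac1{1+\frac np(\alpha_jg_1+\beta_jg_0)},\qquad A=\frac1p\sum_j\alpha_jq_j,\qquad B=\frac1p\sum_j\beta_jq_j,\qquad H=(\lambda+B+AQ)^{-1}.$$
For $M\in\{I,Q\}$, the resolvent and Sherman–Morrison identities give
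$$\frac1n\operatorname{Tr}M(\tilde G-H)=\frac1{np}\sum_j\Big[q_j\operatorname{Tr}\big(MH(\alpha_jQ+\beta_jI)\tilde G\big)-\frac{z_j^\top\tilde G_jMHz_j}{1+z_j^\top\tilde G_jz_j/p}\Big].$$
By (8), the denominator is $1/q_j+o(1)$ and the numerator is the displayed trace plus $o(n)$. Both estimates hold in $L^2$, uniformly in $j$. The right side thus tends to zero.

Pass to a subsequence on which the spectral law of $Q$ and the empirical law of $(\alpha_j,\beta_j)$ converge almost surely. Every limit point of $(g_0,g_1)$ then satisfies
$$g_i=\int\frac{t^i\,\nu(dt)}{\lambda+B+At},\qquad A=\mathbb E[\alpha q],\qquad B=\mathbb E[\beta q],\qquad q=\frac1{1+(\alpha g_1+\beta g_0)/\gamma}.$$
Put $k=(\lambda+B)/A$ and $c=\gamma/g_0$. Then $g_1=r(k)g_0$ and $q=c/(c+v)$. The identities $Ag_1=D(k)$ and $(\lambda+B)g_0+Ag_1=1$ are exactly (2). So a solution exists, and uniqueness gives, in probability,
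$$\tfrac1n\operatorname{Tr}G\to\gamma/c,\qquad\tfrac1n\operatorname{Tr}QG\to\gamma r/c,\qquad\tfrac1n\operatorname{Tr}SG\to F(\lambda):=\gamma L/c .$$

These traces are convex in $\lambda$. Their limits are differentiable, because $d\lambda/dc=(e+\gamma cJ)/\gamma>0$. Hence the derivatives converge too, and
$$\mathcal N_\lambda=\tfrac1n\operatorname{Tr}S(G-\lambda G^2)\to(\lambda F)'.$$
Since $\lambda F=Le$, this is the second formula in (3).

### B.2 The risk for $\lambda>0$

Add the test sample as row $0$, and let $X,Z,Q,G,S$ refer to the enlarged sample. The limits above are unchanged. By the leave-one-out identity, the test residual is $(Gy)_0/G_{00}$. So $\mathcal R_\lambda$ is the average over $x_0$ of
$$Y=(GSG)_{00}/G_{00}^2 .$$

Condition on $\tau$ only. Differentials satisfy
$$\|dG\|\le\lambda^{-3/2}\|dZ\|_F,\qquad\|dZ\|_F\le p^{-1/2}\big(\|X\|\,\|dW\|_F+\|W\|\,\|dX\|_F\big).$$
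For each of $G_{00}$, $(G^2)_{00}$ and $(GQG)_{00}$, the squared gradient therefore has mean $O(1/p)$ in $W$ and $O(1+d/p)$ in $X$. By (T1), each has variance $O(1/n)$. By exchangeability of the samples, its mean equals that of the corresponding normalized trace. Exchangeability also gives
$$\mathbb E(GS'G)_{00}^2\le\lambda^{-4}\,\mathbb E\|S'\|_F^2/n\to0.$$
It follows that $Y\to-F'(\lambda)c^2/\gamma^2$ in probability. This limit is the first formula in (3).

Finally, $(G^2)_{00}\le G_{00}/\lambda$ and $1/G_{00}\le\lambda+\sum_jZ_{0j}^2$. Hence
$$Y\le\|S\|\Big(1+\lambda^{-1}\sum_jZ_{0j}^2\Big).$$
The first factor is bounded in $L^2$. The second is independent of $X$ and is an average of i.i.d. integrable variables. So $Y$ is uniformly integrable and converges in $L^1$. Its conditional mean $\mathcal R_\lambda$ has the same limit.

### B.3 Removing the ridge

Constants in this subsection do not depend on $\lambda$. Let $l_i$ be the nonzero eigenvalues of $ZZ^\top$, and set
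$$T_\lambda=\frac1n\sum_i\Big(\frac1{l_i}-\frac1{l_i+\lambda}\Big).$$
For $a=\hat a_0-\hat a_\lambda$, the singular value decomposition gives
$$\mathbb E_y|a|^2\le n\|S\|T_\lambda,\qquad \mathbb E_y|Za|^2\le n\lambda\|S\|T_\lambda.$$

For every $a$, (T1) gives $\operatorname{Var}_xf(x;a)\le C\|W\|^2|a|^2/(pd)$. The population mean of a row of $Z$ differs from the average row by a vector whose mean square length, given $W$ and $\tau$, is at most $C\|W\|_F^2/(npd)$. Therefore, uniformly in $a$,
$$\mathbb E_xf(x;a)^2\le O_{\mathbb P}(1)\,\big(|a|^2+|Za|^2\big)/n .$$
For $\lambda\le1$, both $|\mathcal N_0^{1/2}-\mathcal N_\lambda^{1/2}|$ and $|\mathcal R_0^{1/2}-\mathcal R_\lambda^{1/2}|$ are thus at most $O_{\mathbb P}(1)\,T_\lambda^{1/2}$.

The right sides of (3) are continuous at $\lambda=0$ in the two ridgeless cases, by Lemma A.1 and dominated convergence. It remains to prove
$$\lim_{\lambda\downarrow0}\limsup_{n\to\infty}\mathbb P(T_\lambda>u)=0\qquad\text{for all }u>0.\tag{9}$$

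**Over-parameterized regime.** We show that $ZZ^\top\succeq I/C$ w.h.p., which implies (9).

Split $Z=[Z_1,Z_2]$, where $Z_1$ has $\lceil(n+p)/2\rceil$ columns. This block has aspect ratio above one, so its parameter $c$ stays bounded below as $\lambda\downarrow0$. By Appendix B.1, for each fixed $\eta>0$ we have $\operatorname{Tr}(Z_1Z_1^\top+\eta)^{-1}\le Cn$ w.h.p., with $C$ independent of $\eta$.

Let $\mathcal V$ be spanned by $\mathbf 1$ and the eigenvectors of $Z_1Z_1^\top$ with eigenvalue at most $\eta$. Then $\dim\mathcal V\le2C\eta n+1$. Decompose $u=u_1+u_2$ with $u_1\in\mathcal V$ and $u_2\perp\mathcal V$. Then w.h.p., for all $u$,
$$|Z_1^\top u|^2\ge\eta|u_2|^2,\qquad|Z_2^\top u_2|\le C|u_2| .\tag{10}$$
The second bound uses $u_2\perp\mathbf 1$ and (T2).

W.h.p. $Q^{\circ\ell}\succeq I/2$ for all $\ell\ge3$. A Lipschitz function that is not affine is not a polynomial, so $\sum_{\ell\ge3}\mu_\ell^2>0$. Hence, for a set of types of positive probability, $\langle u,z_j\rangle$ has variance bounded below for all unit $u$. Its fourth moment is bounded by (T1).

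The Paley–Zygmund inequality now gives, whatever the mean of $\zeta_j$,
$$\mathbb P\big(|\langle u,\sqrt p\,\zeta_j\rangle|\ge c_1\mid X\big)\ge c_1,$$
with $c_1>0$ independent of $u$ and $\eta$. Given $X$, the columns of $Z_2$ are i.i.d. and independent of $\mathcal V$. The events above, indexed by $u\in\mathcal V$, have VC dimension $O(\dim\mathcal V)$. For small $\eta$, (T3) yields $|Z_2^\top u_1|\ge|u_1|/C$ for all $u_1\in\mathcal V$, w.h.p.

Together with (10), this gives $|u_2|\le\eta^{-1/2}|Z^\top u|$ and $|u_1|\le C(|Z^\top u|+|u_2|)$, as required.

**Under-parameterized regime.** Let $Z_{-j}$ omit column $j$, and let $P_j$ project onto the orthogonal complement of its range. For $\ell\ge2$,
$$\operatorname{Tr}P_jQ^{\circ\ell}\ge n-p-\sqrt n\,\Delta.$$
So w.h.p. $\mathbb E_{w_j}|P_j\zeta_j|^2\ge4c_0\beta_j$ for all $j$, with a constant $c_0>0$.

The function $|P_j\zeta_j|$ is $\|X\|/\sqrt p$-Lipschitz in $w_j$. Thus $|P_j\zeta_j|^2\ge c_0\beta_j$ except with conditional probability $Ce^{-n\beta_j/C}$. By (M), w.h.p. $\min_jn\beta_j$ exceeds a positive power of $n$. The symmetric event
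$$\Omega=\Big\{\|X\|\le C,\quad\sum_j\beta_j^{-1}\le Cn,\quad|P_j\zeta_j|^2\ge c_0\beta_j\text{ for all }j\Big\}$$
therefore holds w.h.p.

Put $M_j=\lambda(Z_{-j}Z_{-j}^\top+\lambda)^{-1}-P_j$, so that $0\preceq M_j\preceq I$. On $\Omega$, Schur complements give
$$(Z^\top Z)^{-1}_{jj}=\frac1{|P_j\zeta_j|^2},\qquad(Z^\top Z+\lambda)^{-1}_{jj}=\frac1{|P_j\zeta_j|^2+\lambda+\zeta_j^\top M_j\zeta_j}.\tag{11}$$
By interlacing, $\operatorname{Tr}M_1\le\lambda\operatorname{Tr}(Z^\top Z)^{-1}\le C\lambda n$. Hence (8) gives $z_1^\top M_1z_1/p\le C\lambda+o_{\mathbb P}(1)$ on $\Omega$.

If $\mathbb E\mu_0^2>0$, we must also bound the contribution of the mean. We have
$$\mathbf 1^\top M_1\mathbf 1\le\min_a\big\{|\mathbf 1-Z_{-1}a|^2+\lambda|a|^2\big\}.$$
Choose $a_j=\sqrt p\,\mu_0(\tau_j)/\sum_{l\ge2}\mu_0(\tau_l)^2$. Then $|a|^2=O_{\mathbb P}(1)$, and the residual is $-p^{-1/2}\sum_ja_jz_j$, whose conditional mean square is at most $n|a|^2/p$. The minimum is therefore $O_{\mathbb P}(1)$.

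We conclude that $\zeta_1^\top M_1\zeta_1\le C\lambda+o_{\mathbb P}(1)$ on $\Omega$. By (11), exchangeability of the neurons and dominated convergence,
$$\limsup_{n\to\infty}\mathbb E[T_\lambda\mathbf 1_\Omega]\le C\,\mathbb E\min\{\beta^{-1},\lambda\beta^{-2}\}.$$
This tends to zero with $\lambda$, which proves (9) and Theorem 3.1(a).

**Infinite norm.** Under the hypotheses of Theorem 3.1(b), let $\lambda\downarrow0$. Then $c\to0$ and $r_c$ stays bounded, so $J\to\infty$ by Fatou's lemma. Since $e\le1$ and $cJ\le1$, the limit of $\mathcal N_\lambda$ in (3) diverges. The claim follows from $\mathcal N_0\ge\mathcal N_\lambda$. $\square$

## C Proofs on the shape of the curve

### C.1 Proof of Proposition 4.1

Let $L(\lambda)=\sigma^2+\lambda\langle\theta_*,(\Lambda+\lambda)^{-1}\theta_*\rangle$. Define $\lambda_p$ by $\operatorname{Tr}\Lambda(\Lambda+\lambda_p)^{-1}=p$, and put
$$m_p=p-\operatorname{Tr}\Lambda^2(\Lambda+\lambda_p)^{-2}.$$
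Then $d\lambda_p/dp=-\lambda_p/m_p$. For $p<n$, [1, Thm. 3.1 and Prop. E.1] give
$$\mathsf R+\sigma^2=\frac{nL(\lambda_p)}{n-p},\qquad\mathsf N=\frac{pL'(\lambda_p)}{m_p}+\frac{pL(\lambda_p)}{\lambda_p(n-p)} .$$
(Corollary 3.2 of [1] has $n$ in place of the leading $p$ in $m_p$. This does not affect the limit.)

As $p\uparrow n$, we have $(n-p\lambda_n/\lambda_p)/(n-p)\to1+n/m_n$. Evaluating $L$ and $L'$ at $\lambda_n$,
$$\mathsf R+\sigma^2-\lambda_n\mathsf N\to L+n(L-\lambda_nL')/m_n .$$
For $p>n$, the same quantity equals $-L+n(L-\lambda_nL')/m_n$ by [1, Prop. 4.1 and App. E.3]. The difference is $-2L$. $\square$

### C.2 The ends of the branches

Assume (M). By Lemma A.1, both branches are continuous in $\gamma$. At $c=0$, (7) and $\beta\le v\le1$ give $r_c\le\mathbb E[1/\beta]/\mathbb E[\alpha\beta]$. Hence
$$\mathsf N_-(\gamma)\le C_1\gamma/(1-\gamma),\tag{12}$$
with $C_1$ independent of $\nu$.

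For $\gamma>1$, the system (2) reads
$$\gamma\,\mathbb E\frac{\alpha}{c+v}=\frac1{r+k},\qquad\gamma\,\mathbb E\frac{\beta}{c+v}=\frac k{r+k}.$$
As $\gamma\to\infty$, it follows that $c\to\infty$, $k\to k_\infty:=\mathbb E\beta/\mathbb E\alpha$ and $\gamma/c\to1/\mathbb Ev$. Using $D'=(r'k-r)/(r+k)^2$ in (6), we obtain
$$cr_c\to\frac{r'(r+k)}{1+r'},\qquad \gamma cJ\to\frac1{1+r'}.$$
Therefore, with all quantities evaluated at $k_\infty$,
$$\mathsf N_\infty=L/\mathbb Ev,\qquad\mathsf R_\infty=\sigma^2+\rho r+(\sigma^2-\rho k_\infty)\,r'.\tag{13}$$
In particular, the norm can diverge only as $\gamma\to1$.

### C.3 Proof of Theorem 4.2

Let $r_*$ be the value of $r$ at the threshold. Let $U=1/\kappa$ and $V=\mathbb E[\alpha/v^2]$, also at the threshold. The function $u(r)=\mathbb E[1/(\beta+r\alpha)]$ is $C^1$, with $u(r_*)=U$ and $u'(r_*)=-V$. By (M) and Lemma A.1, $r$ is $C^1$ in $(c,\gamma)$ up to $c=0$.

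**Under-parameterized branch.** We have $u(r)=U+(1-\gamma)Vr_\gamma+o(1-\gamma)$. By (4), $\mathsf N_-\sim LU/(1-\gamma)$, and
$$\mathsf R_--\kappa\mathsf N_-=L\,\frac{1-\gamma^2\kappa u(r)}{1-\gamma}-\kappa\gamma\rho r_c\ \longrightarrow\ L(2-\kappa Vr_\gamma)-\kappa\rho r_c .\tag{14}$$

**Over-parameterized branch.** The equation $e=0$ says
$$1-\frac1\gamma=\mathbb E\frac{c}{c+v}\ge\frac c{c+1}.$$
So $c\to0$ as $\gamma\downarrow1$, and $\mathsf N_+\sim L/c$. Dominated convergence gives $\gamma=1+cU+o(c)$. Consequently,
$$u(r)=U-cV(r_c+Ur_\gamma)+o(c).$$
From the definition of $J$, we have $J\to U$ and
$$J=u(r)-c\,\Theta-cVr_c+o(c),\qquad\Theta:=\mathbb E\frac{c+2v}{v(c+v)^2}.$$
Here $\Theta\to2\mathbb E v^{-2}$. This follows from dominated convergence if the limit is finite, and from Fatou's lemma otherwise. Combining these expansions,
$$\frac{1-\kappa\gamma^2J}{c}=\kappa\gamma^2\Theta-2U+\kappa V(2r_c+Ur_\gamma)+o(1).$$
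By (4),
$$\begin{aligned}\mathsf R_+-\kappa\mathsf N_+&=\frac{L(1-\kappa\gamma^2J)/c-\rho r_c}{\gamma J}\\&=(1+o(1))\,\kappa^2L\,\Theta+L\big(-2+2\kappa^2Vr_c+\kappa Vr_\gamma\big)-\kappa\rho r_c+o(1).\end{aligned}\tag{15}$$

**The gap.** Formula (4) and $J\to U$ give $\mathsf R_\pm/\mathsf N_\pm\to\kappa$. At equal norm, the gap is (15) minus (14). It tends to
$$2L\big(\mathbb E\pi^2-2+\kappa V(\kappa r_c+r_\gamma)\big).$$
At the threshold, $r'/\Psi_k=\chi r$ and $\kappa rV=\mathbb E[\omega\pi]$. So (6) gives
$$\kappa r_c=\chi r\,\mathbb E[\omega\pi],\qquad r_\gamma=-\chi r\,\mathbb E\omega.$$
Since $\mathbb E\pi=1$, we conclude that $\kappa V(\kappa r_c+r_\gamma)=\chi\,\mathbb E[\omega\pi]\operatorname{Cov}(\omega,\pi)$. $\square$

### C.4 Proof of Theorem 4.3

If $\Gamma<2$, Theorem 4.2 excludes the φ shape.

Let $\Gamma>2$. Choose $\gamma_1>1$ so close to one that $(\mathsf N_+,\mathsf R_+)(\gamma_1)$ lies strictly above all under-parameterized points of the same norm. Take the over-parameterized arc $\gamma\in[\gamma_1,\infty]$. Attach an upward vertical ray at $\gamma_1$ and a downward vertical ray at $\gamma=\infty$.

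The resulting path runs from top to bottom within a vertical strip $0<N_1\le\mathsf N\le N_2$. The under-parameterized branch traverses this strip from left to right, by (12) and because $\mathsf N_-\to\infty$. So the two paths meet. The branch misses the upper ray by the choice of $\gamma_1$, and the lower ray by (E). Hence it meets the arc at a finite $\gamma$.

**Case 1.** Here $\sigma^2=\rho k_\infty$, so (13) gives $\mathsf R_\infty=\rho(k_\infty+r(k_\infty))$. For $\gamma<1$, the first equation of (2) gives $D(k)<\gamma$, that is, $1/(1-\gamma)>1+r/k$. Since $r$ is nondecreasing and $r/k$ is decreasing,
$$\mathsf R_->\rho(k_\infty+r)(1+r/k)\ge\rho\big(k_\infty+r(k)\max\{1,k_\infty/k\}\big)\ge\mathsf R_\infty .$$

**Case 2.** Here $\nu((0,\infty))\le\delta_0$, so $D\le\delta_0$ and $0\le r'\le r/k\le\delta_0/(1-\delta_0)$. By (13),
$$\mathsf R_\infty\le\sigma^2+O(\delta_0),\qquad \mathsf N_\infty\ge\sigma^2.$$
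If $\mathsf N_-(\gamma)=\mathsf N_\infty$, then (12) gives $\gamma/(1-\gamma)\ge\sigma^2/C_1$. Thus $\mathsf R_-(\gamma)\ge\sigma^2+\sigma^4/C_1$, which exceeds $\mathsf R_\infty$ for small $\delta_0$. $\square$

### C.5 Proof of Theorem 4.4

Let $g\sim\mathcal N(0,1)$. For ReLU, $\alpha(b)=\mathbb P(g>-b)^2$. The function $\beta(b)$ is even, because $h_b(u)-h_{-b}(-u)$ is affine.

As $b\to-\infty$, we have $\mathbb Eh_b(g)^2\asymp|b|^{-3}e^{-b^2/2}$, whereas $\mu_0^2+\alpha=O(e^{-b^2})$. Hence
$$\beta\asymp(1+|b|)^{-3}e^{-b^2/2},\qquad\alpha+\beta\asymp\begin{cases}\beta,&b\le0,\\1,&b\ge0,\end{cases}\qquad\frac{\alpha}{(\alpha+\beta)^2}\le C(1+|b|)^6 .\tag{16}$$
By Lemma A.1(iii), $v\asymp\alpha+\beta$ uniformly for $\gamma$ near one. For $m>0$, each of $\mathbb E\beta^{-m}$ and $\mathbb Ev^{-m}$ is finite exactly when $ms^2<1$. This proves the claim on (M). For $s>0$ and $\xi=1/s^2$, we also get
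$$\mathbb P(v\le u)=u^{\xi+o(1)}\qquad(u\downarrow0).\tag{17}$$

**(a) and (b).** Write $b=sg$. The function $\Psi(k,0,1)$ is continuous in $(k,s)$ and strictly increasing in $k$, so its zero is continuous in $s$.

By (16) and dominated convergence, $\kappa$ and the second term of (5) are continuous on $[0,1)$. Likewise, $\mathbb E\pi^2$ is continuous on $[0,1/\sqrt2)$. By Fatou's lemma it tends to infinity as $s\uparrow1/\sqrt2$. Since $\Gamma=1$ at $s=0$, both claims follow.

**(c).** Here $1<\xi\le2$ and $\mathbb E\pi^2=\infty$. For $1\le m<\xi$, the inequality $c+v\ge v^{m-1}c^{2-m}$ gives the last bound in
$$\frac{\mathbb P(v\le c)}{2c^2}\le\Theta\le2\,\mathbb E\frac1{v(c+v)}\le2c^{m-2}\,\mathbb Ev^{-m}.$$
So $\Theta=c^{\xi-2+o(1)}$. By (14) and (15), the gap is asymptotic to $\kappa^2L\Theta$. Since $\mathsf N\sim L/c$, the claim follows.

**(d).** The first claim follows from (16) and Theorem 3.1(b). Now $\xi\le1$. For $0<m<\xi$ and $\epsilon>0$,
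$$\frac{c^\epsilon}4\,\mathbb P(c^{1+\epsilon}<v\le c)\le\mathbb E\frac{cv}{(c+v)^2}\le\mathbb E\frac c{c+v}\le c^m\,\mathbb Ev^{-m}.$$
By (17), both middle terms are $c^{\xi+o(1)}$. By (7) and (16), $r_c$ and $\mathbb E[\alpha/(c+v)^2]$ are bounded. Thus
$$cJ=c^{\xi+o(1)},\qquad 1-1/\gamma=c^{\xi+o(1)}.$$
Substituting into (4) gives $\mathsf N_+\asymp1/c$ and $\mathsf R_+=c^{-\xi+o(1)}$, which are the stated exponents.

**The activation $\tanh$.** As $b\to\infty$, $e^{2b}(1-\tanh(g+b))\to2e^{-2g}$ in $L^2$. By symmetry, $\alpha\asymp\beta\asymp e^{-4|b|}$, so (M) holds for every $s$.

At the threshold, $k=\mathbb E[\beta/v]/\mathbb E[\alpha/v]$, which lies in a compact subset of $(0,\infty)$ independent of $s$. So $\omega$ stays away from $0$ and $1$, and $\chi$ is bounded. Finally,
$$\mathbb E\pi^2\asymp\frac{\mathbb Ee^{8|b|}}{(\mathbb Ee^{4|b|})^2}\asymp e^{16s^2}\to\infty.\qquad\square$$

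## D Proof of the kurtosis law

Write $Z=K^{1/2}\Xi T/\sqrt p$, where $\Xi\in\mathbb R^{n\times p}$ is standard Gaussian and $T=\operatorname{diag}(t_j)$. Put $\hat y=Z\hat a_0$ and $\psi=T\hat a_0/\sqrt p$.

Given its training values, $g_j(x)$ is their kernel interpolant plus an independent centered Gaussian of variance $K(x,x)-K_x^\top K^{-1}K_x$. By the scaling in Assumption 3,
$$\mathcal R_0=R(\hat y)+|\psi|^2,\qquad\mathcal N_0=\frac pn\sum_j\frac{\psi_j^2}{t_j^2}.\tag{18}$$

**Under-parameterized regime.** The vector $\hat y$ is the projection of $y$ onto the range of $K^{1/2}\Xi$, and $\Xi\psi=K^{-1/2}\hat y$. Multiplying $\Xi$ on the right by an orthogonal matrix fixes $\hat y$ and rotates $\psi$. So $\psi/|\psi|$ is uniform on the sphere and independent of $(|\psi|,\hat y,t)$.

Represent this direction as a normalized Gaussian vector. The law of large numbers then gives part (c), and also
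$$\kappa\mathcal N_0=(\gamma+o_{\mathbb P}(1))\,|\psi|^2.$$

In the polar decomposition $\Xi=O(\Xi^\top\Xi)^{1/2}$, the factors are independent and $\hat y$ depends only on $O$. For a fixed unit vector $u$, the variable $1/(u^\top(\Xi^\top\Xi)^{-1}u)$ is chi-square with $n-p+1$ degrees of freedom. With $\hat L=\hat y^\top K^{-1}\hat y/n$, we obtain
$$|\psi|^2=(1+o_{\mathbb P}(1))\,\frac{\hat L}{1-\gamma}.\tag{19}$$

The residual $y-\hat y$ has the law of the projection of $y$ onto the range of $K^{-1/2}\Xi'$, where $\Xi'\in\mathbb R^{n\times(n-p)}$ is standard Gaussian. Half of the eigenvalues of $K^{-1}$ are at least $1/C$, and $n-p\le n/4$ for large $n$. So (T2) gives $\Xi'^\top K^{-1}\Xi'\succeq(n/C)I$ w.h.p. Hence, w.h.p.,
$$|y-\hat y|^2\le\frac Cn\,|\Xi'^\top K^{-1/2}y|^2\le C(1-\gamma)n .$$
By Assumption 3, w.h.p.,
$$|\hat L-L|+|R(\hat y)-R_K|\le C\sqrt{1-\gamma}.$$
By (18) and (19), $\mathcal R_0-\kappa\mathcal N_0=R(\hat y)+\hat L+o_{\mathbb P}(1)$ and $(1-\gamma)\kappa\mathcal N_0=\gamma\hat L+o_{\mathbb P}(1)$. This proves part (a).

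**Over-parameterized regime.** Now $\hat y=y$. Let $u=K^{-1/2}y$. For $|\epsilon|<1/2$, put
$$H_\epsilon=\Xi(T^2+\epsilon T^4)\Xi^\top/p,\qquad F_n(\epsilon)=u^\top H_\epsilon^{-1}u/n .$$
Then $\mathcal N_0=F_n(0)$ and $|\psi|^2=-\frac npF_n'(0)$.

Keeping only the columns with $t_j$ above a small constant and applying (T2) shows that $\|H_\epsilon^{-1}\|\le C$ w.h.p. So (T4) extends to $\lambda=0$. The law of $H_\epsilon$ is rotation invariant and $|u|^2/n\to L$. With $v=t^2$, it follows that in probability
$$F_n(\epsilon)\to\frac{\gamma L}{c_\epsilon},\qquad\text{where}\quad\gamma\,\mathbb E\frac{v+\epsilon v^2}{c_\epsilon+v+\epsilon v^2}=1 .$$
Since $F_n$ is convex, $F_n'(0)$ converges as well.

Write $c$ for $c_\epsilon$ at $\epsilon=0$, and let $J=\mathbb E[v/(c+v)^2]$. Implicit differentiation gives
$$J\,\partial_\epsilon c_\epsilon\big|_{\epsilon=0}=c\,\mathbb E\frac{v^2}{(c+v)^2}=c\Big(\frac1\gamma-cJ\Big).$$
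Therefore
$$\mathsf N_+=\frac{\gamma L}{c},\qquad\mathsf R_+=R_K-L+\frac L{\gamma cJ}.$$

Up to the constant $R_K-L$, this is (4) with $\alpha=0$ and $\beta=t^2$. The computation leading to (15) applies with $V=r_c=r_\gamma=0$ and uses only $\mathbb E[1/v]<\infty$. As $\gamma\downarrow1$, it gives $\mathsf N_+\to\infty$ and
$$\mathsf R_+-\kappa\mathsf N_+\to R_K-L+2L(\Gamma-1).$$
This is part (b). $\square$
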